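# Worst-case cycle numbers of homotopies for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The primal-dual homotopy of Hauenstein, Liddell, McPherson, and Zhang solves a feasible pair of semidefinite programs with zero duality gap by following one path to its endpoint in projective space. The cycle number of this path controls its rate of convergence and the work done by an endgame. For $n\times n$ matrices and linearly independent constraints, we prove that the largest cycle number is $2^{n^{2-o(1)}}$. It never exceeds $2^{n(n+1)/2}$. For all large $n$, there is a program with compact primal feasible set and unattained dual optimum for which it is at least $2^{n^2\exp(-O((\log n)^{2/3}))}$ from every start point, and whose path converges correspondingly slowly. The same bounds hold for the associated feasibility homotopies, where weakly infeasible programs give the lower bound. The earlier examples known to us have cycle number only exponential in $n$.

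## 1. Introduction

A semidefinite program optimizes a linear function over an affine section of the positive semidefinite cone. Given real symmetric $n\times n$ matrices $A_1,\dots,A_m,C$ and $b\in\mathbb R^m$, the primal problem is

$$
\underset{X}{\text{minimize}}\ \ \langle C,X\rangle\quad\text{subject to}\quad\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{SDP-P}
$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. Its dual is

$$
\underset{S,y}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad C-\sum_{i=1}^my_iA_i=S,\quad S\succeq0.\tag{SDP-D}
$$

Hauenstein, Liddell, McPherson, and Zhang [11] solve this pair by perturbing $b$ and $C$ linearly in $\mu$ and tracking the solution of $SX=\mu I$ as $\mu\to0^+$. The resulting curve is an infeasible central path, e.g., see [13]. They show [11, Thm. 2.7] that it converges in a product of projective spaces to a solution whenever both problems are feasible and the duality gap is zero, even if an optimal value is not attained. Two related homotopies decide the feasibility type of each problem [11, Thms. 3.2 and 3.6].

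These theorems give no rate of convergence. Near $\mu=0$, the path is a series in $\mu^{1/c}$, and the least such $c$ is its *cycle number*. It is the number of loops made by the Cauchy endgame. Cycle numbers up to $2^{n-2}$ were the main numerical difficulty reported in [11, §5.3], and similar paths are used to test the endgames in [5].

When a strictly complementary solution exists, central paths are analytic at $\mu=0$ [10, 14]. For the central path of a strictly feasible pair, Basu and Mohammad-Nezhad proved convergence at a rate $\mu^{1/\gamma}$ with $\gamma=2^{O(m+n^2)}$ [2] and the bound $c\le2^{O(m^2+n^2m+n^4)}$ [3]. Weighted paths are treated in [12]. Without strict feasibility, limits of objective values are studied in [19] and the decay of eigenvalues in [17]. The slowest examples known to us come from repeated squaring, e.g., [7, Ex. 3.3] and [18], and have exponents $2^{-O(n)}$. This leaves open whether the worst case is exponential in $n$ or in $n^2$.

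We settle this question for the homotopies of [11], up to a factor $n^{o(1)}$ in the exponent. If $c_{\max}(n)$ is the largest cycle number under the hypotheses of [11, Thm. 2.7], then there is an absolute constant $K$ such that, for all large $n$,

$$
2^{\,n^2\exp(-K(\log n)^{2/3})}\ \le\ c_{\max}(n)\ \le\ 2^{\,n(n+1)/2}.\tag{1}
$$

The upper bound (Theorem 2.1) is a short Bézout count. It makes the convergence theorem of [11] quantitative and also improves the bound of [3]. The main result is the lower bound (Theorem 5.2), which holds for every start point and applies to the rate of convergence as well. Its programs have an unattained dual optimum, so it makes no claim about strictly feasible pairs. Theorem 5.3 proves both bounds for the feasibility homotopies.

For the lower bound, we make a program of size $n$ extract $n^{2-o(1)}$ nested cube roots. Three known ideas enter. The first is the passage from positive semidefinite factorizations to linear matrix inequalities [9]. The second is the use of Behrend's sets [4] to exclude unwanted cycles in a graph [15] and unwanted terms in a matrix product [6]. The third is repeated squaring, as in [7, 18].

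Section 2 describes the primal-dual homotopy and proves the upper bound. Section 3 builds a convex polynomial whose minimizer consists of nested cube roots, and Section 4 converts it into a semidefinite program. Section 5 derives the lower bounds, and Section 6 concludes.

## 2. Primal-dual homotopy and cycle numbers

### 2.1. Solution path

Let $D=n(n+1)/2$. As in [11], we assume:

**(A1)** $A_1,\dots,A_m$ are linearly independent.

A *start point* is given by any $\widehat y\in\mathbb R^m$ and $\sigma\in\mathbb R$ with
$$\widehat S=C-\sum_i\widehat y_iA_i-\sigma I\succ0,\qquad \widehat X=\widehat S^{-1}.$$
Put $\widehat b_i=\langle A_i,\widehat X\rangle$, $b_\mu=(1-\mu)b+\mu\widehat b$, and $C_\mu=C-\mu\sigma I$. The homotopy is

$$
\langle A_i,X\rangle=(b_\mu)_i\ \ (i=1,\dots,m),\qquad S=C_\mu-\sum_iy_iA_i,\qquad SX=\mu I.\tag{H$_\mu$}
$$

Suppose that $X^0$ and $(S^0,y^0)$ are feasible for (SDP-P) and (SDP-D). For $\mu\in(0,1]$, the matrices $X_\mu=(1-\mu)X^0+\mu\widehat X$ and $S_\mu=(1-\mu)S^0+\mu\widehat S$ are strictly feasible for the data $(b_\mu,C_\mu)$. Hence (H$_\mu$) has exactly one solution with $X,S\succ0$ [7, Thm. 3.1]. These solutions form the *solution path*.

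The path is semialgebraic, so its coordinates are convergent Puiseux series near $\mu=0$, e.g., see [8, Chap. 7]. Its *cycle number* is the least $c\ge1$ for which all coordinates are Laurent series in $\mu^{1/c}$.

### 2.2. Upper bound

**Theorem 2.1.** *Suppose that (A1) holds and that (SDP-P) and (SDP-D) are feasible. For every start point, the solution path of (H$_\mu$) is smooth on $(0,1]$ and has cycle number*
$$c\le\binom Dm\le2^{n(n+1)/2}.$$
*After the substitution $\mu=s^c$, it extends analytically to $s=0$ in $\mathbb P^D\times\mathbb P^{D+m}$, so its distance to the endpoint is $O(\mu^{1/c})$. If the duality gap is zero, then $\langle C,X(\mu)\rangle$ and $b^Ty(\mu)$ differ from the optimal value by $O(\mu^{1/c})$.*

**Proof.** Eliminate $S$, and write $X=X_\mu+\sum_{j=1}^{D-m}x_jB_j$, where the $B_j$ form a basis of the orthogonal complement of the $A_i$. The symmetrized equation $XS+SX=2\mu I$ of [1] consists of $D$ equations that have degree at most one in $x$ and at most one in $y$.

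Its Jacobian is nonsingular along the path. Indeed, a null vector gives matrices with
$$\dot XS+S\dot X+X\dot S+\dot SX=0,\qquad\langle\dot X,\dot S\rangle=0.$$
In an orthonormal basis where $X=\operatorname{diag}(\lambda_i)$, the first equation reads $\dot S_{ij}=-\mu\dot X_{ij}/(\lambda_i\lambda_j)$. The second then forces $\dot X=\dot S=0$, and (A1) gives $\dot y=0$. In particular, the path is smooth.

Write the path as $\varphi(s)$, where $\mu=s^c$ and $\varphi$ is meromorphic at $0$. For each $\omega\in\mathbb C$ with $\omega^c=1$, the series $\varphi(\omega s)$ solves the same system. These $c$ series are distinct because $c$ is minimal. The Jacobian determinant along each of them is a nonzero meromorphic function. For small $s>0$, the system therefore has $c$ distinct nonsingular complex solutions. The 2-homogeneous Bézout theorem [16, Chap. 8] bounds their number by the coefficient of $\alpha^{D-m}\beta^m$ in $(\alpha+\beta)^D$, which is $\binom Dm$. Multiplying each group of homogeneous coordinates by a suitable power of $s$ gives the analytic extension.

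Finally, $\langle X-X_\mu,S-S_\mu\rangle=0$ gives
$$\langle X,S_\mu\rangle+\langle X_\mu,S\rangle=n\mu+\langle X_\mu,S_\mu\rangle.$$
Thus the nonnegative numbers
$$\langle X,S^0\rangle=\langle C,X\rangle-b_\mu^Ty^0\quad\text{and}\quad\langle X^0,S\rangle=\langle C_\mu,X^0\rangle-b^Ty$$
are at most $\langle C,X^0\rangle-b^Ty^0+O(\mu)$. So all limit points of $\langle C,X\rangle$ and $b^Ty$ lie in $[b^Ty^0,\langle C,X^0\rangle]$. The feasible pair was arbitrary, so both converge to the optimal value when the gap is zero. The rate follows because both are series in $\mu^{1/c}$. □

The central path of a strictly feasible pair is the case $\sigma=0$ and $\widehat b=b$, so Theorem 2.1 includes the setting of [2, 3].

**Example 2.2.** Consider minimizing $x_{11}$ over $2\times2$ matrices $X\succeq0$ with $x_{12}=1$, as in [11, Ex. 2.5]. For $\widehat y=0$ and $\sigma=-1$, the homotopy reduces to
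$$(1-\mu)\bigl(4\mu(1+\mu)-y^2\bigr)=2\mu y.$$
Along the path, $y\sim2\mu^{1/2}$ and $x_{22}\sim\mu^{-1/2}$. Hence $c=2$, while the bound is $3$.

## 3. Nested cube roots

Minimizing $x^4-4ax$ extracts a cube root of $a$. The usual semidefinite representation of $N$ such problems has size proportional to $N$. We reduce this to $N^{1/2+o(1)}$ by placing the variables on separated scales and allowing small quadratic terms.

In estimates of matrix sizes and cardinalities, the implied constants are absolute. In estimates as $t$, $\nu$, or $\mu$ tends to $0^+$, they may depend on all fixed data. We write $f\asymp g$ when $f/g$ lies between two positive constants. Matrix norms are Frobenius norms, and $[q]=\{1,\dots,q\}$.

### 3.1. Behrend sets and factorizations

For every $q$, there is a set $\mathcal B_q\subset[q]$ with $|\mathcal B_q|\ge q\,2^{-O(\sqrt{\log q})}$ such that

$$
z_1+z_2+z_3=3z_4,\quad z_i\in\mathcal B_q\qquad\Longrightarrow\qquad z_1=z_2=z_3=z_4.\tag{2}
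$$

This is Behrend's construction [4]. For large $q$, let $k=\lfloor\sqrt{\log q}\rfloor$ and $h=\lfloor q^{1/k}/3\rfloor$. Among the integers with $k$ digits in base $3h$, all less than $h$, at least $h^k/(kh^2)$ have the same sum of squared digits. Adding three of them causes no carries, so strict convexity of the Euclidean ball gives (2). Translate this set by $1$.

Fix an integer $d\ge2$ and put
$$
q=2^{d^2},\qquad N=(q|\mathcal B_q|)^d=2^{2d^3-O(d^2)},\qquad\Omega_t=\{x\in\mathbb R^N:|x_k|\le t^{3k}\text{ for all }k\}.
$$
For a function $U$ and points $x,x'$, write $\Delta U=U(x)-U(x')$. Call a matrix or scalar *pure with exponent $\theta\in\mathbb Z$* if it is $t^\theta$ times one with entries in $\mathbb Z[x]$.

A *factorization* of a function $\Phi(x,x')$ is an identity $\Phi(x,x')=\langle E(x),F(x')\rangle$, where $E$ and $F$ are symmetric matrices over $\mathbb Z[t,t^{-1}][x]$ such that:

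- **(F1)** For small $t>0$, both are positive semidefinite and uniformly bounded on $\Omega_t$.
- **(F2)** Only powers $t^\theta$ with $|\theta|\le24N$ occur.
- **(F3)** At each position, either the entry of $E$ is an integer constant or the entry of $F$ is pure.

Its *size* is the number of rows of $E$. Direct sums of factorizations factor sums of functions. Condition (F3) will limit the number of multiplications by powers of $t$ in Section 4.

### 3.2. Packing

The following lemma factors a sum of $T$ matrix terms with only about $\sqrt T$ times as many rows as one term needs.

**Lemma 3.1.** *For $p=1,\dots,T$, let $P_p,U_p,Q_p,V_p$ be pure $\ell\times\ell$ matrices with exponents of absolute value at most $8N$. Suppose that $U_p,V_p=O(1)$ and $P_p,Q_p=O(t)$ on $\Omega_t$. Then*

$$
\sum_{p=1}^T\Bigl(\|\Delta U_p\|^2+\|\Delta V_p\|^2+2\operatorname{trace}\bigl(P_p(x)\,\Delta U_p\,Q_p(x')\,\Delta V_p^T\bigr)\Bigr)\tag{3}
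$$

*has a factorization of size at most $\ell\sqrt T\,2^{O(\sqrt{\log2T})}$.*

**Proof.** Choose $q'\le\sqrt T\,2^{O(\sqrt{\log2T})}$ with $q'|\mathcal B_{q'}|\ge T$. Label the indices $p$ by distinct pairs $(a,z)\in[q']\times\mathcal B_{q'}$. Form matrices $P,U,Q,V$ with $4q'\times4q'$ blocks by placing $P_p,U_p,Q_p,V_p$, respectively, in the positions
$$(a,a+z),\qquad(a+z,a+2z),\qquad(a+2z,a+3z),\qquad(a,a+3z).$$
All other blocks are zero. In each matrix, the position determines $p$. Moreover, (2) implies:

$(*)$ If positions $(i,j),(j,k),(k,l),(i,l)$ are occupied in $P,U,Q,V$, respectively, then all four belong to the same $p$.

Let
$$
\mathcal P=\begin{bmatrix}I&P\\P^T&I\end{bmatrix},\qquad\mathcal Q=\begin{bmatrix}I&Q^T\\Q&I\end{bmatrix},\qquad W=\begin{bmatrix}V&0\\0&U\end{bmatrix}.
$$
By $(*)$, the sum (3) equals $\operatorname{trace}(\mathcal P(x)\Delta W\mathcal Q(x')\Delta W^T)$. This is $\langle E(x),F(x')\rangle$ for
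$$E=[\,I\ \ W\,]^T\,\mathcal P\,[\,I\ \ W\,],\qquad F=[\,W^T\ \ {-I}\,]^T\,\mathcal Q\,[\,W^T\ \ {-I}\,].$$
Since $\mathcal P$ and $\mathcal Q$ are $I+O(t)$, (F1) holds. The upper triangles of $E$ and $F$ are
$$
\begin{bmatrix}I&P&V&PU\\&I&P^TV&U\\&&V^TV&V^TPU\\&&&U^TU\end{bmatrix},\qquad
\begin{bmatrix}VV^T&VQ^TU^T&-V&-VQ^T\\&UU^T&-UQ&-U\\&&I&Q^T\\&&&I\end{bmatrix}.
$$
No product has more than three factors, so (F2) holds.

Condition (F3) is immediate except for the pairs $(P,VQ^TU^T)$, $(PU,-VQ^T)$, and $(P^TV,-UQ)$. Each pair contains each of $P,U,Q,V$ once. If an $\ell\times\ell$ block of its first member is nonzero, fix a nonzero summand of that block. By $(*)$, every nonzero summand in the corresponding block of the second member belongs to the same $p$. That block is therefore zero or a single product of pure matrices. □

### 3.3. A convex quartic with a small factorization

The *Bregman divergence* of $f$ is
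$$\Phi_f(x,x')=f(x)-f(x')-\nabla f(x')^T(x-x').$$
For a quadratic form, it is the value of the form at $x-x'$. For $x_k^4$, it is

$$
\bigl(\Delta(x_k^2)\bigr)^2+2x_k'^2(\Delta x_k)^2.\tag{4}
$$

Lemma 3.1 handles the first term of (4). The next example shows how two variables can share rows in the second term.

**Example 3.2.** The matrix
$$
J=\begin{bmatrix}0&0\\x_1x_2&0\end{bmatrix}+\begin{bmatrix}x_1'^2&x_1'x_2'\\0&x_2'^2\end{bmatrix}-\begin{bmatrix}x_1\\x_2\end{bmatrix}\begin{bmatrix}x_1'&x_2'\end{bmatrix}
$$
satisfies
$$\|J\|^2=x_1'^2(\Delta x_1)^2+x_2'^2(\Delta x_2)^2+(x_2^2+x_2'^2)(\Delta x_1)^2.$$
The last term is unwanted, but its coefficient involves only the smaller variable. Adding $(t^8-x_2^2-x_2'^2)(\Delta x_1)^2$, which is nonnegative on $\Omega_t$ for small $t$, turns it into the Bregman divergence of $t^8x_1^2$.

**Proposition 3.3.** *There are polynomials $a_k\in\mathbb Z[t]$, each with at most $d$ terms and with degree at most $6N+2$, such that $a_k=O(t^{6k+2})$ and*
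$$
f(x)=\sum_{k=1}^N\bigl(x_k^4+a_k(t)x_k^2-4t^{6k+3}x_{k-1}x_k\bigr),\qquad x_0:=t,
$$
*has the following properties. The divergence $\Phi_f$ has a factorization of size at most $2^{d^3+O(d^2)}$, and $\nabla^2f\succeq t^{6N+2}I$ on $\mathbb R^N$ for small $t>0$.*

**Proof.** *Step 1: one matrix product.* Order the alphabet $[q]\times\mathcal B_q$ arbitrarily, and identify $1,\dots,N$ with its words of length $d$ in lexicographic order. A word $k$ determines vectors $j(k)\in[q]^d$ and $z(k)\in\mathcal B_q^d$.

Index rows and columns by $[2q]^d$, and let $\mathbf 1$ be the all-ones vector. Let $L_k$ and $R_k$ be the matrix units in positions
$$\bigl(j(k)+z(k),\ j(k)\bigr)\qquad\text{and}\qquad\bigl(j(k),\ j(k)-z(k)+q\mathbf 1\bigr).$$
The $L_k$ are distinct, as are the $R_k$. Define
$$
L=\sum_kx_kL_k,\quad R=\sum_kx_kR_k,\quad G=\sum_{k>l}x_kx_lL_kR_l,\quad H=\sum_{k\le l}x_kx_lL_kR_l,
$$
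and

$$
J=G(x)+H(x')-L(x)R(x')=\sum_{k>l}x_k\,\Delta x_l\,L_kR_l-\sum_{k\le l}\Delta x_k\,x_l'\,L_kR_l.\tag{5}
$$

Here $J=J_1(x)J_2(x')$ with $J_1=[\,I\ \ L\ \ G\,]$ and $J_2=[\,H^T\ \ {-R^T}\ \ I\,]^T$. Therefore $2\|J\|^2=\langle2J_1^TJ_1,J_2J_2^T\rangle$ is a factorization of size $3(2q)^d$ in which $t$ does not occur.

*Step 2: splitting by prefixes.* For a word $\pi$ of length $|\pi|\le d$, let $J_\pi$ be the part of (5) coming from pairs $(k,l)$ whose longest common prefix is $\pi$. We claim that the $J_\pi$ have disjoint supports.

Suppose that $L_kR_l=L_{k'}R_{l'}\ne0$. Then $j(k)=j(l)$, $j(k')=j(l')$, and
$$j(k)+z(k)=j(k')+z(k'),\qquad z(k)+z(l)=z(k')+z(l').$$
If $k$ and $l$ have the same $i$th letter $(j_i,z_i)$, then $z_i(k')+z_i(l')+z_i=3z_i$. By (2), $z_i(k')=z_i(l')=z_i$, so $k'$ and $l'$ also have the $i$th letter $(j_i,z_i)$. The same holds with the two pairs exchanged, which proves the claim. Consequently,

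$$
\|J\|^2=\sum_kx_k'^2(\Delta x_k)^2+\sum_{|\pi|<d}\|J_\pi\|^2.\tag{6}
$$

*Step 3: cancelling the last sum.* Let $|\pi|=e<d$. For a letter $\alpha$, let $L^{\pi\alpha}$ and $R^{\pi\alpha}$ be the parts of $L$ and $R$ whose words begin with $\pi\alpha$. The first $e$ coordinates of their row and column indices are determined by $\pi$. Deleting these coordinates, we regard them as square matrices of size $\ell=(2q)^{d-e}$. This preserves the products and the norm in
$$
J_\pi=\sum_{\alpha>\beta}L^{\pi\alpha}(x)\,\Delta R^{\pi\beta}-\sum_{\alpha<\beta}\Delta L^{\pi\alpha}\,R^{\pi\beta}(x').
$$
There are at most $q^4$ summands. For a given summand, let $\kappa$ be the largest index of a variable under $\Delta$. The other factor contains only variables with larger indices, so it is $O(t^{3\kappa+3})$ on $\Omega_t$. Write the summand as $P(x)\,\Delta U\,Q(x')$, where $(P,U,Q)$ is
$$
\bigl(t^{-3\kappa-2}L^{\pi\alpha},\ t^{3\kappa+1}R^{\pi\beta},\ tI\bigr)\qquad\text{or}\qquad\bigl(-tI,\ t^{3\kappa+1}L^{\pi\alpha},\ t^{-3\kappa-2}R^{\pi\beta}\bigr).
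$$
These matrices are pure, with $P,Q=O(t)$ and $U=O(1)$. Numbering the summands by $i$, we have
$$
\|J_\pi\|^2=\sum_{i,i'}\operatorname{trace}\bigl((P_{i'}^TP_i)(x)\,\Delta U_i\,(Q_iQ_{i'}^T)(x')\,\Delta U_{i'}^T\bigr).
$$

Apply Lemma 3.1 to the quadruples $(-P_{i'}^TP_i,\,U_i,\,Q_iQ_{i'}^T,\,U_{i'})$, taken over all $\pi$ of length $e$. There are at most $q^{2e+8}$ of them, and their exponents have absolute value at most $6N+4\le8N$. We obtain a factorization of
$$
\sum_{|\pi|=e}\Bigl(\sum_{i,i'}\bigl(\|\Delta U_i\|^2+\|\Delta U_{i'}\|^2\bigr)-2\|J_\pi\|^2\Bigr)
$$
of size at most $(2q)^{d-e}q^{e+4}2^{O(d^{3/2})}\le2^{d^3+O(d^2)}$.

Each $\|\Delta U_i\|^2$ is a sum of terms $t^{6\kappa+2}(\Delta x_k)^2$ with $k\le\kappa$. For fixed $k$ and $e$, the index $\kappa$ is the last word having the same first $e+1$ letters as $k$. Add these factorizations for $e=0,\dots,d-1$ to that of $2\|J\|^2$. By (6), the result factors
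$$\sum_k\bigl(2x_k'^2+a_k^0(t)\bigr)(\Delta x_k)^2.$$
Here $a_k^0$ is a nonnegative integer combination of $d$ powers $t^{6\kappa+2}$ with $k\le\kappa\le N$, and the power for $e=d-1$ is $t^{6k+2}$.

*Step 4: the remaining terms.* Apply Lemma 3.1 with $\ell=1$ to the quadruples
$$
(0,\ x_k^2,\ 0,\ 0)\quad(1\le k\le N),\qquad(t^2,\ t^{3k-2}x_{k-1},\ -2t^2,\ t^{3k+1}x_k)\quad(2\le k\le N).
$$
This again costs at most $2^{d^3+O(d^2)}$ rows. The first family supplies the first term of (4). The second supplies the Bregman divergence of

$$
\sum_{k=2}^N\bigl(t^{6k-4}x_{k-1}^2+t^{6k+2}x_k^2-4t^{6k+3}x_{k-1}x_k\bigr).\tag{7}
$$

The term $-4t^9x_0x_1$ is linear and does not affect $\Phi_f$. Hence the total is $\Phi_f$ for an $f$ of the stated form. For small $t$, the form (7) is at least $\frac12t^{6N+2}\|x\|^2$. All other terms of $f$ are convex, which gives the bound on the Hessian. □

**Lemma 3.4.** *The minimizer $x^*(t)$ of $f$ satisfies $x_k^*(t)=t^{3k+3^{-k}}(1+o(1))$ for $k=1,\dots,N$.*

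**Proof.** Substitute $x_k=t^{3k+3^{-k}}\zeta_k$, so that $\zeta_0=1$. After division by $4t^{9k+3^{1-k}}$, the equation $\partial f/\partial x_k=0$ becomes
$$
\zeta_k^3-\zeta_{k-1}+\tfrac12a_k(t)\,t^{-6k-2\cdot3^{-k}}\zeta_k-t^{12+3^{-k-1}-3^{1-k}}\zeta_{k+1}=0,
$$
with the last term omitted for $k=N$. The last two coefficients tend to $0$. When they are set to $0$, the system has the solution $\zeta=(1,\dots,1)$, where its Jacobian is triangular with diagonal entries $3$. The implicit function theorem, with these coefficients as parameters, gives a critical point with $\zeta_k\to1$. It is the minimizer because $f$ is strictly convex. □

## 4. Constructing the semidefinite program

The polynomial $f$ depends on $t$, whereas the data of a semidefinite program are constants. We first isolate the dependence on $t$ and then make the program generate $t$ itself.

### 4.1. A parametric system

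A *link* is an equation $v_a=t^\theta v_b$ between two coordinates of a vector $v$, where $\theta$ is an integer with $0\le\theta\le48N$.

**Proposition 4.1.** *There are a rational affine space $\mathcal V$ and a list of links, with at most $2^{2d^3+O(d^2)}$ coordinates and links, such that the following hold. Among the coordinates are scalars $h,\xi$ and the entries of a symmetric matrix $Y$ of size at most $2^{d^3+O(d^2)}$.*

1. *For small $t>0$, some $v^*(t)\in\mathcal V$ satisfies all links and $Y\succeq0$. It stays bounded as $t\to0^+$, and its coordinate $h^*(t)$ tends to $0$.*
2. *Consider pairs $(t,v)$ with $t\to0^+$ and $v\in\mathcal V$ bounded. Suppose that the links hold up to $O(t^{45N})$, that $Y\succeq-O(t^{45N})I$, and that $h\le h^*(t)+O(t^{45N})$. Then $\xi=t^{3^{-N}}(1+o(1))$.*

**Proof.** Let $\Phi_f=\langle E(x),F(x')\rangle$ be the factorization from Proposition 3.3. Take coordinates $x,h,\xi,Y$ and a coordinate fixed to $1$. Impose $Y_{ab}=E_{ab}$ wherever $E_{ab}$ is an integer constant, and substitute these values into

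$$
t^{24N}\Bigl(\langle Y,F(x')\rangle-h+f(x')+\nabla f(x')^T(x-x')\Bigr).\tag{8}
$$

This expression is a combination, with coefficients in $\mathbb Z[x']$, of products $t^\theta v_b$ with $0\le\theta\le48N$. By (F3), each remaining entry of $Y$ occurs in at most one such product. Each $x_k$ occurs in $O(d)$ of them, $h$ in one, and the coordinate $1$ in $O(N)$.

For each product, introduce a coordinate $v_a$ and the link $v_a=t^\theta v_b$. Replace the products in (8) by these coordinates, and require the coefficient of every monomial in $x'$ to vanish. These linear equations, together with those already imposed, define $\mathcal V$. Finally, add the link $x_N=t^{3N}\xi$.

For the first statement, take $x=x^*(t)$, $h=f(x^*(t))$, and $Y=E(x^*(t))$, and determine the other coordinates from the links. Then (8) vanishes identically. The remaining claims follow from (F1) and Lemma 3.4.

Under the hypotheses of the second statement, (8) is $O(t^{45N})$ uniformly for $x'\in\Omega_t$. By (F1), $\langle Y,F(x')\rangle\ge-O(t^{45N})$. Hence
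$$
f(x')+\nabla f(x')^T(x-x')\le f(x^*)+O(t^{21N})\qquad(x'\in\Omega_t).
$$
Choose $x'=x^*+t^{3N+1}(x-x^*)$, which lies in $\Omega_t$ for small $t$ by Lemma 3.4. Convexity gives $\nabla f(x')^T(x-x')\ge0$. The Hessian bound gives
$$f(x')-f(x^*)\ge\tfrac12t^{12N+4}\|x-x^*\|^2.$$
Thus $\|x-x^*\|^2=O(t^{9N-4})=O(t^{6N+2})$. The last link now yields $\xi=t^{-3N}x_N^*+O(t)$, and Lemma 3.4 finishes the proof. □

### 4.2. Removing the parameter

Let $r$ be the least integer with $2^r\ge180N$, so $r=O(d^3)$. Using binary expansions and intermediate coordinates, replace each link by at most $r$ links whose exponents have the form $2^i$ with $0\le i<r$. Links with exponent $0$ become equations of $\mathcal V$. Proposition 4.1 remains valid.

Collect the links with exponent $2^i$ into one matrix equation
$$V_i=t^{2^i}U_i.$$
Here $U_i$ and $V_i$ are square matrices of size between $1$ and $2^{d^3+O(d^2)}$, and their entries are coordinates of $v$ or zero.

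The variables of the program are $v\in\mathcal V$ and scalars $t_0,\dots,t_r,u_1,\dots,u_{r-1},g$. Set $u_0=t_0$ and $u_r=0$. Let $W$ be a smallest square matrix listing all variables, padded with zeros. We minimize
$$\phi=-t_0+t_1+\dots+t_r-g$$
subject to positive semidefiniteness of $Y$ and of the blocks

$$
\begin{bmatrix}1&u_i\\u_i&u_{i+1}\end{bmatrix}\qquad(0\le i<r),\tag{9}
$$

$$
\begin{bmatrix}I&t_iI&U_i\\t_iI&t_{i+1}I&V_i\\U_i^T&V_i^T&\rho I\end{bmatrix}\qquad(0\le i<r),\tag{10}
$$

$$
\begin{bmatrix}0&g\\g&1-h\end{bmatrix},\tag{11}
$$

$$
\begin{bmatrix}\rho I&W\\W^T&\rho I\end{bmatrix}.\tag{12}
$$

Call $v=v^*(t)$ and $t_i=t^{2^i}$ $(0\le i\le r)$ the *exact values* at $t$. Choose the integer $\rho$ so large that, for small $t$, the exact values make (10) and (12) positive semidefinite whenever $|u_i|,|g|\le1$. This is possible because $v^*(t)$ is bounded and the Schur complement of $I$ in (10) is then $\operatorname{diag}(0,\rho I-U_i^TU_i)$.

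We may append any number of blocks $[1]$. Finally, append a $1\times1$ block equal to $\rho'$ minus the sum of the traces of all other blocks. Choose the integer $\rho'>0$ so that this block is positive whenever all variables have absolute value at most $2\rho$. The total size can be any integer

$$
n\ge2^{d^3+K_0d^2},\tag{13}
$$

where $K_0$ is an absolute constant.

Let $\mathcal A$ be the affine space of symmetric $n\times n$ matrices whose diagonal blocks are the above blocks divided by $\rho'$. The off-diagonal blocks are unrestricted. All elements of $\mathcal A$ have trace $1$, so its span $\mathcal L$ satisfies
$$\mathcal A=\{Z\in\mathcal L:\operatorname{trace}Z=1\}.$$
By (12), each variable is $\rho'$ times an entry of $Z$. Hence $\phi=\langle C,Z\rangle$ for a symmetric matrix $C$. Both $C$ and $\mathcal L$ are rational.

The minimum of $\langle C,Z\rangle$ over positive semidefinite $Z\in\mathcal A$ is $0$. Indeed, (9) and (11) force $t_0=g=0$, and (10) gives $t_i\ge0$. The value $0$ is attained by taking $v$ to be a limit point of $v^*(t)$ and all other variables to be zero. Let $Z^*$ be a minimizer, and put
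$$c_0=2^r3^N.$$

**Proposition 4.2.** *Fix any $B\succ0$, and let $\mathcal F_\nu=\{Z\in\mathcal A:Z+\nu B\succeq0\}$. Suppose that $\nu\to0^+$ and that $Z\in\mathcal F_\nu$ minimizes $\langle C,\cdot\rangle$ over $\mathcal F_\nu$ up to an error $O(\nu)$. Then*
$$-\langle C,Z\rangle\asymp\nu^{2^{-r}}\qquad\text{and}\qquad\xi\asymp\nu^{1/c_0}.$$

**Proof.** Call values of the variables *admissible* if they come from a point of $\mathcal F_\nu$. The off-diagonal blocks are free, so this means exactly that each block becomes positive semidefinite after adding $\nu\rho'$ times the corresponding diagonal block of $B$.

For small $\nu$, (12) bounds all admissible variables by $2\rho$, so the last $1\times1$ block imposes no condition. The $2\times2$ minors of (9)–(11) give

$$
u_i^2\le u_{i+1}+O(\nu),\qquad t_i^2\le t_{i+1}+O(\nu),\qquad g=O(\nu^{1/2}).\tag{14}
$$

*The size of $t_0$.* Let $\tau=\nu^{2^{-r}}$. Since $u_r=0$, (14) gives $u_i=O(\tau^{2^i})$, and in particular $t_0=O(\tau)$.

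For comparison, take the exact values at $\varepsilon\tau$, with $g=0$ and $u_i=(\varepsilon\tau)^{2^i}$ for $i<r$. All blocks are positive semidefinite except the last block of (9), which is within $\varepsilon^{2^r}\nu$ of such a matrix. These values are therefore admissible for a small fixed $\varepsilon>0$. Near-optimality of $Z$ and (14) give
$$-t_0-O(\nu^{1/2})\le\langle C,Z\rangle\le-\varepsilon\tau+O(\tau^2).$$
Thus $-\langle C,Z\rangle\asymp\tau$ and $t:=t_0\asymp\tau$.

*The values of $t_i$ and $h$.* Let $\nu(b_{ij})$ be the positive definite matrix added to (11). The largest admissible $g$ for a given $h$ is $\psi(h)-\nu b_{12}$, where
$$\psi(h)=\sqrt{\nu b_{11}(1-h+\nu b_{22})}=O(\nu^{1/2}).$$
Compare $Z$ with the admissible point that has the same $u_i$, the exact values at $t$, and $g=\psi(h^*(t))-\nu b_{12}$. This gives

$$
\sum_{i=1}^r\bigl(t_i-t^{2^i}\bigr)+\psi(h^*(t))-\psi(h)\le O(\nu).\tag{15}
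$$

By (14) and the inequality $t_i^2\ge t^{2^{i+1}}+2t^{2^i}(t_i-t^{2^i})$, induction shows that $t_i-t^{2^i}\ge-O(\nu)$ for every $i$. Hence (15) yields
$$t_i=t^{2^i}+O(\nu^{1/2}),\qquad\psi(h^*(t))-\psi(h)\le O(\nu).$$
Multiplying the last inequality by $\psi(h^*(t))+\psi(h)$ gives $h\le h^*(t)+O(\nu^{1/2})$.

*The links.* The block (10) is positive semidefinite after adding $O(\nu)I$. Apply the Cauchy–Schwarz inequality for this matrix to $(-t_ie_a,e_a,0)$ and $(0,0,e_b)$, where $e_a,e_b$ are standard basis vectors. We obtain
$$
(V_i-t_iU_i)_{ab}^2\le\bigl(t_{i+1}-t_i^2+O(\nu)\bigr)\bigl(\rho+O(\nu)\bigr)=O(\nu^{1/2}).
$$
So all links hold up to $O(\nu^{1/4})$. Also $Y\succeq-O(\nu)I$. Since $\nu^{1/4}\asymp t^{2^{r-2}}=O(t^{45N})$, Proposition 4.1 applies and gives $\xi\asymp t^{3^{-N}}\asymp\nu^{1/c_0}$. □

A positive semidefinite matrix in $C+\mathcal L^\perp$ would give $\langle C,Z\rangle\ge-O(\nu)$ on the compact set $\mathcal F_\nu$. Proposition 4.2 therefore implies that

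$$
C+\mathcal L^\perp\ \text{ contains no positive semidefinite matrix.}\tag{16}
$$

## 5. Worst-case paths

Given a large $n$, take the largest $d$ satisfying (13), and let $C,\mathcal L,c_0$ be as above. Then $\log_2n=d^3+O(d^2)$, while $\log_2N=2d^3-O(d^2)$. Thus, for an absolute constant $K$,

$$
c_0\ge3^N\ge2^{\,n^2\exp(-K(\log n)^{2/3})}.\tag{17}
$$

The next lemma applies to all three homotopies.

**Lemma 5.1.** *Fix $B\succ0$. Suppose that $\widetilde X,\widetilde S\succ0$ depend on $\mu$ and satisfy, as $\mu\to0^+$,*
$$
\widetilde S\widetilde X=\mu I,\quad\widetilde X-\mu B\in\mathcal L,\quad\operatorname{trace}\widetilde X=1+O(\mu),\quad\operatorname{dist}(\widetilde S-C,\ \mathcal L^\perp+\mathbb RI)=O(\mu).
$$
*Then a fixed entry of $\widetilde X$ is $\asymp\mu^{1/c_0}$.*

**Proof.** Let $\eta=\operatorname{trace}(\widetilde X-\mu B)=1+O(\mu)$ and $\nu=\mu/\eta$. Then $Z=(\widetilde X-\mu B)/\eta$ lies in $\mathcal F_\nu$. For $Z'\in\mathcal F_\nu$, the difference $Z-Z'$ is uniformly bounded and orthogonal to $\mathcal L^\perp+\mathbb RI$. Since $\eta Z'+\mu B\succeq0$,
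$$
\eta\langle C,Z-Z'\rangle=\langle\widetilde S,\ \widetilde X-(\eta Z'+\mu B)\rangle+O(\mu)\le n\mu+O(\mu).
$$
So Proposition 4.2 applies to $Z$. The entry of $\widetilde X$ at the position of $\xi$ in (12) is $\eta\xi/\rho'+O(\mu)\asymp\mu^{1/c_0}$. □

### 5.1. Primal-dual homotopy

**Theorem 5.2.** *For every sufficiently large $n$, there are an integer $c_0$ satisfying (17) and a pair (SDP-P), (SDP-D) of size $n$ with rational data such that:*

1. *(A1) holds, the primal feasible set is nonempty and compact, the dual is strictly feasible, and the duality gap is zero. The dual optimal value is not attained.*
2. *For every start point, the cycle number of the solution path of (H$_\mu$) is a multiple of $c_0$.*
3. *For every start point, $X(\mu)$ converges to an optimal solution $X(0)$, and there is $\varepsilon>0$ such that $\|X(\mu)-X(0)\|\ge\varepsilon\mu^{1/c_0}$ for all small $\mu>0$.*

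**Proof.** Let $A_1=I$ and $b_1=1$. Let $A_2,\dots,A_m$ be a rational basis of $\mathcal L^\perp$, with $b_2=\dots=b_m=0$. Since $I\notin\mathcal L^\perp$, (A1) holds. The primal feasible set is $\{Z\in\mathcal A:Z\succeq0\}$, which is nonempty and compact. Taking $y_1$ very negative shows that the dual is strictly feasible. Hence both optimal values are $0$, and (16) shows that the dual value is not attained.

The solution path satisfies the hypotheses of Lemma 5.1 with $(\widetilde X,\widetilde S,B)=(X,S,\widehat X)$. Some entry of $X(\mu)$ therefore has leading Puiseux exponent $1/c_0$, so $c_0$ divides the cycle number.

Since $X(\mu)$ is bounded and semialgebraic, it converges. The limit is feasible, and it is optimal by Theorem 2.1. The entry just found tends to $0$, which gives the last inequality. □

Theorems 2.1 and 5.2 prove (1).

**Remark 1.** The slow convergence takes place along the optimal set. In Theorem 5.2, $X(\mu)$ satisfies the primal equations and $\langle C,X\rangle=0$ up to $\delta=O(\mu^{2^{-r}})$, where $r=O(\log n)$. Sturm's error bound [18] puts it within $O(\delta^{2^{1-n}})$ of the optimal set. For large $n$, this is far smaller than its distance to $X(0)$ as $\mu\to0^+$.

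### 5.2. Feasibility homotopies

Fix $M>0$. The primal feasibility test of [11, §3.1] starts from any $\widehat S=-\sum_i\widehat y_iA_i-\sigma I\succ0$, with $\widehat X=\widehat S^{-1}$, and uses

$$
\begin{gathered}
\langle A_i,X\rangle=(1-\mu)b_i+\mu\langle A_i,\widehat X\rangle,\qquad S=-\mu\sigma I-\sum_iy_iA_i,\\
\operatorname{trace}S+\gamma=1+\mu(\operatorname{trace}\widehat S+M^{-1}-1),\\
S(X+\lambda I)=\mu I,\qquad\gamma(\lambda+M)=\mu.
\end{gathered}\tag{H$^P_\mu$}
$$

The dual test of [11, §3.2] takes $\widehat S$ and $\widehat X$ as in Section 2.1 and uses

$$
\begin{gathered}
\langle A_i,X\rangle=\mu\langle A_i,\widehat X\rangle,\qquad S=C-\mu\sigma I-\sum_iy_iA_i-\lambda I,\\
\operatorname{trace}X+\beta=1+\mu(\operatorname{trace}\widehat X+M^{-1}-1),\\
SX=\mu I,\qquad\beta(M-\lambda)=\mu.
\end{gathered}\tag{H$^D_\mu$}
$$

Under (A1), the primal linear equations are consistent, and each system has a smooth solution path on $(0,1]$ [11, Thms. 3.2 and 3.6]. For each $\mu$, the point on the path is the unique solution for which the factors in the last two equations are positive definite or positive.

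**Theorem 5.3.** *Under (A1), the solution paths of (H$^P_\mu$) and (H$^D_\mu$) have cycle number at most $2^{n(n+1)/2}$. For every sufficiently large $n$, there are a weakly infeasible (SDP-P) and a weakly infeasible (SDP-D), each with rational data satisfying (A1), whose feasibility homotopies have cycle number divisible by the integer $c_0$ in (17). This holds for every $M>0$ and every start point.*

**Proof.** After eliminating the linear equations and symmetrizing, each system has $D+1$ bilinear equations. The two groups of unknowns have sizes $D+1-m$ and $m$ for (H$^P_\mu$), and $D-m$ and $m+1$ for (H$^D_\mu$). Directions preserving the linear equations satisfy, respectively,
$$\langle\dot X+\dot\lambda I,\dot S\rangle+\dot\lambda\dot\gamma=0\qquad\text{and}\qquad\langle\dot X,\dot S\rangle-\dot\beta\dot\lambda=0.$$
The proof of Theorem 2.1 therefore applies with an additional $1\times1$ block. It gives the bounds $\binom{D+1}m$ and $\binom{D+1}{m+1}$, both of which are at most $2^D$.

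By (16), the space $C+\mathcal L^\perp$ misses the positive semidefinite cone. The dual optimal value in Theorem 5.2 is $0$, so $C+\varepsilon I+\mathcal L^\perp$ meets the cone for every $\varepsilon>0$. Any problem with affine space $C+\mathcal L^\perp$ is thus weakly infeasible.

For the dual test, let the $A_i$ be a rational basis of $\mathcal L^\perp$. Along the path,
$$0\le\langle S,Z^*\rangle=-\mu\sigma-\lambda.$$
Hence $\beta=\mu/(M-\lambda)=O(\mu)$ and $\operatorname{trace}X=1+O(\mu)$. Lemma 5.1 applies with $(\widetilde X,\widetilde S,B)=(X,S,\widehat X)$.

For the primal test, let the $A_i$ be a rational basis of $\mathcal L$, and let $b_i=\langle A_i,C\rangle$. Then $X\in(1-\mu)C+\mu\widehat X+\mathcal L^\perp$ and $S-\mu\widehat S\in\mathcal L$. Moreover,
$$0\le\langle X+\lambda I,Z^*\rangle=\mu\langle\widehat X,Z^*\rangle+\lambda.$$
Hence $\gamma=O(\mu)$ and $\operatorname{trace}S=1+O(\mu)$. Lemma 5.1 applies with $(\widetilde X,\widetilde S,B)=(S,X+\lambda I,\widehat S)$.

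In both cases, a coordinate of the path has leading Puiseux exponent $1/c_0$. □

## 6. Conclusion

The primal-dual homotopy and the two feasibility homotopies of [11] have worst-case cycle number $2^{n^{2-o(1)}}$. Theorem 2.1 gives an explicit rate for the convergence of the primal-dual path, and Theorem 5.2 shows that no rate $\mu^{2^{-O(n)}}$ holds under the same hypotheses. No choice of start point avoids the examples, and no substitution $\mu=s^k$ with $k=2^{O(n)}$ makes all of these paths analytic. The lower bounds are asymptotic in $n$. It remains open whether the factor $\exp(-K(\log n)^{2/3})$ in (1) can be replaced by a constant.

## References

[1] F. Alizadeh, J.-P. Haeberly, and M. Overton, *Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results*, SIAM J. Optim. 8 (1998), pp. 746–768.

[2] S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: Degree and worst-case convergence rate*, arXiv:2105.06630 (2021).

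[3] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257 (2023).

[4] F. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA 32 (1946), pp. 331–332.

[5] E. Cobian, J. Hauenstein, and C. Wampler, *Spiral endgames for computing singular endpoints of homotopy paths*, arXiv:2609.26370 (2026).

[6] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput. 9 (1990), pp. 251–280.

[7] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer, Dordrecht, 2002.

[8] G. Fischer, *Plane Algebraic Curves*, American Mathematical Society, Providence, RI, 2001.

[9] J. Gouveia, P. Parrilo, and R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), pp. 248–264.

[10] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European J. Oper. Res. 143 (2002), pp. 311–324.

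[11] J. Hauenstein, A. Liddell Jr., S. McPherson, and Y. Zhang, *Numerical algebraic geometry and semidefinite programming*, Results Appl. Math. 11 (2021), 100166.

[12] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080 (2026).

[13] F. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim. 8 (1998), pp. 1007–1028.

[14] M. Preiß and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Math. Program. 99 (2004), pp. 499–520.

[15] I. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai 18 (1978), pp. 939–945.

[16] A. Sommese and C. Wampler, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.

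[17] S. Sremac, H. Woerdeman, and H. Wolkowicz, *Error bounds and singularity degree in semidefinite programming*, arXiv:1908.04357 (2019).

[18] J. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. 10 (2000), pp. 1228–1248.

[19] T. Tsuchiya, B. Lourenço, M. Muramatsu, and T. Okuno, *A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms*, arXiv:1912.09696 (2019).
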